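\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propos}[thm]{Proposition}
\newtheorem{defini}[thm]{Definition}
\newtheorem{rema}{Remark}[section]
\newcommand{\E}{{\mathbb E}}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}

\title{Minimal Joint Entropy and Comonotone Couplings:\\ a Sharp Gap of Half a Nat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum-entropy coupling of two distributions on a finite alphabet is known to satisfy $X\leq Y$ once the values of $X$ and $Y$ are suitably relabeled. We ask how much entropy must be added if the coupling is instead to be {\it comonotone} after relabeling. We prove that $1/2$ nat is always enough, and that no smaller constant is. For $m$ marginals, the best constant lies between $\frac12+\cdots+\frac1m$ and $\log m$.
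\end{abstract}

\begin{center}
\begin{minipage}{13cm}
{\bf Keywords and phrases}: Shannon entropy, Minimum-entropy coupling, Comonotone coupling, Isoentropy distribution.

{\bf Mathematics Subject Classification (2020)}: 94A17, 60E15
\end{minipage}
\end{center}

\section{Introduction and statement of the results}

Since the work of Shannon \cite{S}, entropy has been the standard measure of the disorder in a random system. Throughout, logarithms are natural, so that entropy is counted in nats. We write $\eta(t):=-t\log t$, with $\eta(0)=0$. A pair $(X,Y)$ with distribution matrix $P=(p_{i,j})$ has {\it joint entropy} and {\it mutual information}
\[
H(X,Y)=H(P)=\sum_{i,j}\eta(p_{i,j}),\qquad I(X,Y)=H(X)+H(Y)-H(X,Y).
\]
Let ${\cal P}_n$ be the set of distributions on $\{1,\ldots,n\}$, and let ${\cal C}(\p,\q)$ be the set of couplings of $\p,\q\in{\cal P}_n$. The {\it minimum-entropy coupling} problem asks for
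\begin{equation}\label{mec}
H_*(\p,\q):=\min_{P\in{\cal C}(\p,\q)}H(P),
\end{equation}
or equivalently for the largest mutual information that the marginals allow.

One line of work approximates the value (\ref{mec}), whose computation is NP-hard \cite{KSS}. Cicalese, Gargano and Vaccaro \cite{CGV} came within $\log 2$ of it. Compton et al.\ \cite{CKQGK} showed that the greedy algorithm of \cite{KDVH} comes within $1/e$. Additive approximation schemes were then found by Compton \cite{C} and by Wang \cite{W}.

A second line of work asks what kind of order a minimizer has. Ma, Wang, Wu and Cai \cite{MWWC} identify $\p$ with all its relabelings $\sigma\p=(p_{\sigma(1)},\ldots,p_{\sigma(n)})$, and call the resulting class an {\it isoentropy distribution}. They prove that every minimizer is {\it order-preserving}, in the sense that $X\leq Y$ almost surely after relabeling. Further structure is described in \cite{CKQGK,MWWC2}.

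There is an older sense in which a coupling can preserve order: a larger value of $X$ never comes with a smaller value of $Y$. This property singles out the extremal coupling of Hoeffding \cite{H} and Fr\'echet \cite{F}. The purpose of this paper is to determine what it costs in entropy when, as in \cite{MWWC}, the labels are free. Let $F_{\p}(i)=p_1+\cdots+p_i$.

\begin{defini}\label{d1}
The comonotone coupling $Q(\p,\q)$ is the matrix whose $(i,j)$ entry is the length of
\[
(F_{\p}(i-1),F_{\p}(i)]\cap(F_{\q}(j-1),F_{\q}(j)].
\]
Equivalently, it is the law of $(F_{\p}^{-1}(U),F_{\q}^{-1}(U))$ with $U$ uniform on $(0,1)$. We put
\[
H_c(\p,\q):=\min_{\sigma,\tau}H\big(Q(\sigma\p,\tau\q)\big),
\]
where $\sigma,\tau$ run over the permutations of $\{1,\ldots,n\}$.
\end{defini}

Both $H_*$ and $H_c$ depend only on the isoentropy classes, and $H_*\leq H_c$. For $n=2$ they agree, since the explicit minimizer in \cite{MWWC} is comonotone. In general they do not, and the obvious choice of labels can lose almost a full bit.

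\begin{propos}\label{p1}
{\rm (i)} If $\p=(\frac13,\frac13,\frac13,0)$ and $\q=(\frac14,\frac14,\frac14,\frac14)$, then $H_c(\p,\q)>H_*(\p,\q)$.

{\rm (ii)} For $n\geq3$ there are nonincreasing $\p,\q\in{\cal P}_n$ with $H(Q(\p,\q))\geq H_*(\p,\q)+(1-\frac2n)\log2$.
\end{propos}

\begin{proof}
(i) Under every relabeling, the comonotone coupling has masses $\frac1{12}(3,1,2,2,1,3)$. The coupling with $p_{i,i}=\frac14$ and $p_{i,4}=\frac1{12}$ for $i\leq3$ has smaller entropy, because $\eta$ is strictly concave.

(ii) Let $\p=\frac1{2n}(3,2,\ldots,2,1)$ and let $\q$ be uniform. Then $Q(\p,\q)$ has masses $\frac1{2n}(2,1,\ldots,1)$ and entropy $\log n+(1-\frac1n)\log 2$. The coupling supported on the diagonal and the cell $(1,n)$ has entropy $\log n+\frac1n\log2$.
\end{proof}

Our upper bound is stated in terms of the {\it profile} of \cite{CKQGK}; see also \cite{SY}. Cut $(0,1]$ into consecutive intervals whose lengths are the entries of $\p$ in nonincreasing order, and let $s_{\p}(t)$ be the length of the interval containing $t$. Put
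\begin{equation}\label{profile}
\Pi(\p,\q):=-\int_0^1\log\big(s_{\p}(t)\wedge s_{\q}(t)\big)\,dt.
\end{equation}
Theorem 3.4 of \cite{CKQGK} states that $\Pi\leq H_*$. It holds for any number of marginals, with the minimum in (\ref{profile}) taken over all of them.

The main result is the following.

\begin{thm}\label{t}
For every $n$ and all $\p,\q\in{\cal P}_n$,
\begin{equation}\label{main}
H_c(\p,\q)<\Pi(\p,\q)+\frac12\leq H_*(\p,\q)+\frac12 .
\end{equation}
The constant is optimal: for the uniform distributions on $N$ and on $N+1$ points, $H_c-H_*\to\frac12$ as $N\to\infty$.
\end{thm}

Thus two quantile functions, applied to one uniform variable under suitable labels, always achieve the maximal mutual information up to $1/2$ nat, or about $0.7213$ bits.

\begin{rema}
The proof is constructive. With $O(n\log n)$ arithmetic operations, comparisons and uniform random choices, it produces random permutations $\sigma,\tau$ such that $\E H(Q(\sigma\p,\tau\q))<\Pi(\p,\q)+\frac12$.
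\end{rema}

\begin{rema}
The closest earlier statement known to us is in the abstract of Dall'Aglio and Bona \cite{DB}, which describes the minimizer as the maximal element of the Fr\'echet class after a rearrangement of rows and columns. If rearrangement means permutation, Proposition~\ref{p1} shows that this cannot hold in general, and Theorem~\ref{t} gives the exact worst-case error. Yadav and Shkel \cite{YS} compare the comonotone coupling of sorted marginals with the independent coupling in the majorization order. The algorithms of \cite{CKQGK,C,W} are not restricted to comonotone couplings, and by Theorem~\ref{t} their guarantees below $1/2$ are impossible under that restriction.
\end{rema}

For $m$ marginals, define $H_*$ and $H_c$ in the same way, with one permutation for each marginal and a common $U$. Let $\Gamma_m$ be the supremum of $H_c-H_*$ over all $n$ and all $m$-tuples in ${\cal P}_n$. Theorem~\ref{t} says that $\Gamma_2=\frac12$.

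\begin{thm}\label{tm}
For every $m\geq2$,
\[
\frac12+\frac13+\cdots+\frac1m\leq\Gamma_m\leq\log m .
\]
Moreover $\Gamma_3\geq\frac12(1+\log2)>\frac12+\frac13$.
\end{thm}

The two general bounds differ by less than $0.43$. We do not determine $\Gamma_m$ exactly for $m\geq3$.

The idea behind (\ref{main}) is as follows. A pair of labelings is encoded as a closed walk on the line, with an up-step for each entry of $\p$ and a down-step for each entry of $\q$. The entropy is bounded by a sum of weights, one for each step, that depend on where the step lies relative to $0$. We group the steps into nested blocks by a greedy rule, and arrange the parts of each block around $0$ in random order. Section~2 treats a single such arrangement, and Section~3 iterates it. Section~4 proves Theorem~\ref{tm} and the optimality of $1/2$.

\section{Local placement lemmas}

For $s,t\geq0$ let $g(s,t):=\eta(s)+\eta(t)-\eta(s+t)$. This function is nondecreasing in each variable, and $g(0,t)=0$. For a compact interval $J$, possibly a single point, let $|J|$ be its length and $d(J)$ its distance from $0$. Define
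\[
M(J):=\begin{cases} g(u,v), & J=[-u,v],\ u,v\geq0,\\ g(d(J),|J|), & 0\notin J,\end{cases}
\qquad W(J):=\frac{\eta(|J|)+M(J)}2 .
\]
We call $W(J)$ the {\it weight} of $J$. Explicitly, for $u,v,d,s\geq0$,
\begin{equation}\label{W}
\begin{split}
W([-u,v])&=\tfrac12\big(\eta(u)+\eta(v)\big),\\
W(\pm[d,d+s])&=\eta(s)+\tfrac12\big(\eta(d)-\eta(d+s)\big).
\end{split}
\end{equation}

Call the nonzero entries of $\p$ {\it positive atoms}, and those of $\q$ {\it negative atoms}. An ordering of all the atoms defines a walk $0=x_0,x_1,\ldots,x_N=0$, which moves up or down by the size of each atom according to its sign. The ordering also induces relabelings $\sigma,\tau$ of $\p,\q$, with zero entries placed last.

\begin{lemma}\label{walk}
If $J_i$ is the interval with endpoints $x_{i-1}$ and $x_i$, then
\[
H(Q(\sigma\p,\tau\q))\leq\sum_{i=1}^N W(J_i).
\]
\end{lemma}

\begin{proof}
Lay the positive atoms end to end starting from $0$, and do the same with the negative atoms. After $i$ steps the two rows end at points $y_i$ and $z_i$, with $x_i=y_i-z_i$. The endpoints laid so far cut $[0,y_i\vee z_i]$ into cells. Let $H_i$ be the sum of $\eta$ over their lengths, so that $H_0=0$ and $H_N=H(Q(\sigma\p,\tau\q))$. It suffices to prove
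\begin{equation}\label{incr}
H_i-H_{i-1}\leq W(J_i)+\tfrac12\big(\eta(|x_i|)-\eta(|x_{i-1}|)\big),
\end{equation}
since the last term telescopes to zero. By symmetry, let the $i$-th atom be positive, of size $s$.

If $x_{i-1}\geq0$, a cell of length $s$ is added. If $x_{i-1}<0\leq x_i$, a cell of length $x_i$ is added. In both cases (\ref{W}) gives equality in (\ref{incr}). If $x_i<0$, the new endpoint lies between $y_{i-1}$ and $z_{i-1}$. It splits at most one cell, into parts of lengths at most $s$ and at most $|x_i|$. So the increment is at most $g(s,|x_i|)$, which is the right side of (\ref{incr}).
\end{proof}

\begin{lemma}\label{tile}
Suppose that consecutive intervals, indexed in any order as $J_0,\ldots,J_k$, tile an interval $\bar J$, and that one of them, $J_*$, contains $0$. Then
\[
W(\bar J)+\sum_{j=1}^kW(J_j)=W(J_0)+\sum_{j=1}^k\eta(|J_j|)+M(J_*)-M(J_0).
\]
\end{lemma}

\begin{proof}
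Every tile other than $J_*$ lies on one side of $0$. By (\ref{W}) and telescoping, the sum of $W(J_j)-\eta(|J_j|)$ over these tiles is $W(J_*)-W(\bar J)$. Hence
\[
W(\bar J)+\sum_{j=0}^kW(J_j)=\sum_{j=0}^k\eta(|J_j|)+M(J_*).
\]
Now substitute $\eta(|J_0|)=2W(J_0)-M(J_0)$.
\end{proof}

For $0<\delta\leq1$ put $L=1-\delta$, $\Lambda=\log(1/\delta)$ and
\[
\varphi(t)=\varphi_\delta(t):=\eta(\delta+t)+\eta(1-t),\qquad 0\leq t\leq L .
\]
This function is concave and symmetric about $L/2$, so it is nondecreasing on $[0,L/2]$. Since $\varphi(0)=\eta(\delta)$, $\varphi'(0)=\Lambda$ and $\varphi(L/2)=2\eta(\frac{1+\delta}2)$, we have
\begin{equation}\label{phi}
\eta(\delta)\leq\varphi(t)\leq\big(\eta(\delta)+\Lambda t\big)\wedge\log2,
\qquad \int_0^L\varphi=\frac{1-\delta^2}2-\delta^2\Lambda .
\end{equation}

\begin{lemma}\label{num}
Let $t\in[0,L]$. If $t\leq\delta/2$, then $\varphi(t)<1/2$. If $t\leq\delta$, then $\varphi(t)<0.564$.
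\end{lemma}

\begin{proof}
For every real $a$ one has the tangent bound $\eta(y)\leq e^{a-1}-ay$. If $\delta+t\geq rt$ and $a\geq0$, applying it with $a$ and with $ra$ gives
\[
\varphi(t)\leq e^{a-1}-art+e^{ra-1}-ra(1-t)=e^{a-1}+e^{ra-1}-ra .
\]
For $(r,a)=(3,0.275)$ this equals $0.4987\ldots$, and for $(r,a)=(2,\frac13)$ it equals $0.5632\ldots$.
\end{proof}

The constant $1/2$ comes from the following estimate of a Riemann sum of $\varphi$.

\begin{lemma}\label{sum}
Let $k\geq2$ be an integer, and let $\delta,\rho>0$ and $\kappa\geq0$ satisfy $\kappa+\delta+(k-1)\rho=1$. Let $x\geq-\kappa/2$, put $d=x^+$, and assume $\kappa+2d\leq\delta\wedge\rho$. Then
\[
\sum_{r=0}^{k-1}\varphi\big((r\rho-x)^+\big)\leq\frac k2+\frac{(k-1)\delta}2-\frac d{10}.
\]
\end{lemma}

\begin{proof}
Denote the left side by $S$ and the right side by $S'$. Put $u=(-x)^+$, $v=x+\kappa$ and $\omega=\kappa+2d$. Then
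\[
\omega=u+v+d\leq\delta\wedge\rho\leq\tfrac12 .
\]
The nodes $t_r=(r\rho-x)^+$ run from $t_0=u$ to $t_{k-1}=L-v$. The first gap is $\rho-d$, and the others are $\rho$. The trapezoid rule underestimates the integral of a concave function, and $\varphi(L-v)=\varphi(v)$. Therefore
\[
\rho\Big(S-\frac{\varphi(u)+\varphi(v)}2\Big)-d\,\frac{\varphi(t_0)+\varphi(t_1)}2
\leq\int_u^{L-v}\varphi\leq\frac{1-\delta^2}2-\delta^2\Lambda-(u+v)\eta(\delta).
\]
If $d>0$ then $t_0=0$, so $d(\varphi(t_0)+\varphi(t_1))\leq d(\eta(\delta)+\log2)$ in all cases. Also
\[
\rho S'=(1-\delta-\kappa)\frac{1+\delta}2+\rho\Big(\frac12-\frac d{10}\Big).
\]
Subtracting, we get
\begin{equation}\label{diff}
\rho(S-S')\leq\frac{\kappa(1+\delta)}2-\delta^2\Lambda-(u+v)\eta(\delta)+d\,\frac{\eta(\delta)+\log2}2-\rho\beta,
\end{equation}
where
\[
\beta:=\frac12-\frac{\varphi(u)+\varphi(v)}2-\frac d{10}.
\]

We check that $\beta\geq0$, using Lemma~\ref{num}. If $d=0$, then $u+v=\kappa\leq\delta$, and concavity gives $\beta\geq\frac12-\varphi(\kappa/2)>0$. If $d>0$, then $u=0$, $v\leq\delta$ and $d\leq\frac14$, so
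\[
\beta\geq\tfrac12-\tfrac12(e^{-1}+0.564)-0.025>0 .
\]
Consequently, by $\rho\geq\omega$ and (\ref{phi}),
\[
\rho\beta\geq\omega\beta\geq\omega\Big(\frac12-\eta(\delta)-\frac{\Lambda(u+v)}2-\frac d{10}\Big).
\]
Insert this in (\ref{diff}), and use $\omega(u+v)\leq\delta^2$ and $\delta\Lambda=\eta(\delta)$. The result is
\[
\rho(S-S')\leq\frac\delta2\big(\kappa-\eta(\delta)\big)+d\Big(\frac32\eta(\delta)+\frac{\log2}2+\frac\omega{10}-1\Big).
\]
The last bracket is at most $0.552+0.347+0.05-1<0$. Finally, $\kappa\leq\rho$ and $\kappa+\rho\leq1-\delta$, so $\kappa\leq\delta\wedge\frac{1-\delta}2$. This minimum is at most $\eta(\delta)$, because $\eta$ is concave, vanishes at $0$ and $1$, and satisfies $\eta(\frac13)>\frac13$. Hence $S\leq S'$.
\end{proof}

We now introduce the potential that carries the induction. For $b>0$, $0\leq\kappa\leq b$ and $0\leq d\leq(b-\kappa)/2$, let
\begin{equation}\label{V}
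\begin{split}
V_{\kappa,b}(d)&:=b\Big(\eta\Big(\frac{\kappa+d}b\Big)+\eta\Big(1-\frac db\Big)-\frac12\Big)\\
&\phantom{:}=\kappa\log\frac b\kappa+g(d,b-d)-g(d,\kappa)-\frac b2,
\end{split}
\end{equation}
where $\kappa\log(b/\kappa)=0$ for $\kappa=0$. For $\kappa>0$ we have $V_{\kappa,b}(d)=b(\varphi_{\kappa/b}(d/b)-\frac12)$. Note also that
\begin{equation}\label{V0}
V_{\kappa,b}(0)\leq b\big(e^{-1}-\tfrac12\big)<0 .
\end{equation}

\medskip
\noindent{\bf The random placement.} Let $k\geq1$ and $\delta_1,\ldots,\delta_k>0$. Put $b=\min_j\delta_j$ and $T=\sum_j\delta_j$. Let $0\leq\kappa\leq b$ and $c=\kappa+T$. Suppose we are given an interval
\[
J=[x,x+\kappa]\quad\text{with}\quad x\geq-\kappa/2\quad\text{and}\quad d:=d(J)=x^+\leq(b-\kappa)/2 .
\]
Order the indices $1,\ldots,k$ uniformly at random. Let $\xi_j$ be the sum of the $\delta_i$ over the indices $i$ preceding $j$, and let $K_j=[x-\xi_j-\delta_j,\,x-\xi_j]$. If the midpoint of $K_j$ is at least $-c/2$, call $j$ a {\it left} index and put $J_j=K_j$. Otherwise call $j$ a {\it right} index and put $J_j=K_j+c$.

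\begin{thm}\label{local}
The intervals $J,J_1,\ldots,J_k$ tile an interval $\bar J$ of length $c$, and $d(J_j)\leq(c-\delta_j)/2$ for all $j$. Let $J_*=J$ if $d=0$, and let $J_*$ be the interval of the first index if $d>0$. Then $0\in J_*$.

Suppose further that each $V_j$, $1\leq j\leq k$, is either the zero function or $V_{\delta_j,b_j}$ for some $b_j\geq c$. Then
\begin{equation}\label{loc}
\E\Big[\sum_{j=1}^kV_j(d(J_j))+M(J_*)\Big]-M(J)\leq V_{\kappa,b}(d)-\kappa\log\frac b\kappa+\frac T2 .
\end{equation}
\end{thm}

\begin{proof}
The left indices form an initial segment of the random order. If their total length is $\ell$, then their intervals tile $[x-\ell,x]$, and those of the right indices tile $[x+\kappa,x-\ell+c]$. So $\bar J=[x-\ell,x-\ell+c]$.

The midpoint of $K_j$ is nonpositive since $x\leq b/2$, and that of $K_j+c$ is positive since $x+\kappa\geq0$. The rule selects an interval whose midpoint is the nearer of the two to $0$, hence within $c/2$ of $0$. Therefore
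\begin{equation}\label{dist}
d(J_j)=(\xi_j-x)^+\wedge(x+\kappa+T-\delta_j-\xi_j)\leq\frac{c-\delta_j}2 .
\end{equation}
If $d>0$, the first index $f$ is a left index, and $J_f=[d-\delta_f,d]$ contains $0$. Whether or not $d=0$, we thus have $M(J_*)-M(J)=g(d,\delta_f-d)-g(d,\kappa)$. By (\ref{V}), the inequality (\ref{loc}) is equivalent to
\begin{equation}\label{loc2}
\sum_{j=1}^k\E V_j(d(J_j))+\frac1k\sum_{j=1}^k\big(g(d,\delta_j-d)-g(d,b-d)\big)\leq\frac{T-b}2 .
\end{equation}

If $k=1$, then $\delta_1=b=T$, and (\ref{dist}) gives $d(J_1)\leq\kappa/2\leq\delta_1/2$. Lemma~\ref{num} yields $V_1(d(J_1))\leq0$, which is (\ref{loc2}).

Let $k\geq2$. We prove, for each $j$, that
\begin{align}
g(d,\delta_j-d)-g(d,b-d)&\leq\frac{\delta_j-b}2+\frac d{10},\label{a}\\
k\,\E V_j(d(J_j))&\leq\frac{(k-1)\delta_j}2-\frac d{10}.\label{b}
\end{align}
Adding these two bounds and averaging over $j$ gives (\ref{loc2}).

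For (\ref{a}) we may assume $d>0$. The derivative of $w\mapsto g(d,w-d)-w/2$ is $\log\frac w{w-d}-\frac12$. It is convex and decreasing, less than $\frac15$ at $w=2d$, and negative at $w=3d$. So its positive part has integral at most $d/10$ over $[2d,\infty)$. Since $2d\leq b\leq\delta_j$, (\ref{a}) follows.

If $V_j=0$, then (\ref{b}) holds because $\delta_j\geq2d$. Otherwise, both sides of (\ref{b}) are homogeneous of degree one in the lengths, so we may take $b_j=1$. Write $\delta=\delta_j$, so that $V_j=\varphi-\frac12$. Put
\[
\lambda=\frac{1-\kappa-\delta}{T-\delta},\qquad \rho=\frac{\lambda(T-\delta)}{k-1},\qquad t=\lambda\xi_j-x .
\]
Since $c\leq1$, we have $\lambda\geq1$ and $\rho\geq b$. Moreover $L-t=x+\kappa+\lambda(T-\delta-\xi_j)\geq0$. Hence (\ref{dist}) gives $d(J_j)\leq t^+\wedge(L-t^+)$. By the symmetry of $\varphi$ and its monotonicity on $[0,L/2]$,
\[
\varphi(d(J_j))\leq\varphi(t^+).
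\]
The number $r$ of indices preceding $j$ is uniform on $\{0,\ldots,k-1\}$, and $\E[t\mid r]=r\rho-x$. If $r=0$, then $t=-x$. If $r\geq1$, then $t\geq b-x>0$, and Jensen's inequality applies to $\varphi(t)$. Thus
\[
k\,\E V_j(d(J_j))\leq\sum_{r=0}^{k-1}\varphi\big((r\rho-x)^+\big)-\frac k2 .
\]
We have $\kappa+\delta+(k-1)\rho=1$ and $\kappa+2d\leq b\leq\delta\wedge\rho$, so Lemma~\ref{sum} gives (\ref{b}).
\end{proof}

\section{Proof of Theorem~\ref{t}}

We first group the atoms into blocks. The rule is a version of the greedy algorithm of \cite{KDVH}, and we use it only to produce a hierarchy.

A {\it block} is a set of atoms together with a sign. Its {\it size} is the absolute value of the signed sum of its atoms. At the start, every atom is an {\it active} block by itself. While active blocks remain, perform the following {\it merge}.

\begin{enumerate}
\item Choose an active block of largest size $c$, and call it the {\it host}.
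\item List the active blocks of the opposite sign by nonincreasing size. Take the longest initial segment whose total size $T$ is at most $c$. Its members, of sizes $\delta_1\geq\cdots\geq\delta_k$, are the {\it guests}.
\item Replace the host and the guests by their union. This {\it composite} block has the sign of the host, size $\kappa=c-T$, and {\it scale} $b=\delta_k$. It is active if $\kappa>0$, and {\it closed} if $\kappa=0$.
\end{enumerate}

Each merge lowers the total active size of each sign by $T$. So the two totals stay equal, and $k\geq1$ always. The number of active blocks decreases, so the process ends with all atoms in closed blocks. The values of $T$ over all merges add up to $1$.

\begin{lemma}\label{scale}
Every composite block satisfies $\kappa<b$. If it later becomes a guest, then the size of its host is at most $b$.
\end{lemma}

\begin{proof}
If the list in step 2 has a next member, its size exceeds $\kappa$ and is at most $b$. If there is none, the equality of the two totals forces $\kappa=0$. After the merge, all active blocks of the opposite sign have size at most $b$. This remains true afterwards, since a merge only creates a block that is smaller than the host and of the same sign.
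\end{proof}

Define the {\it budget} of a merge to be
\[
\sum_{j=1}^k\eta(\delta_j)-\kappa\log\frac b\kappa+\frac T2 .
\]
The next lemma is the monovariant argument from the proof of \cite[Theorem 4.1]{CKQGK}, applied to several guests at a time.

\begin{lemma}\label{budget}
The budgets of all merges add up to at most $\Pi(\p,\q)+\frac12$.
\end{lemma}

\begin{proof}
Let $(a_i)$ and $(a'_j)$ be lists of positive numbers with a common sum that is at most $1$. For a nonnegative matrix $P$ with these row and column sums, consider the linear cost
\[
-\sum_{i,j}p_{i,j}\log(a_i\wedge a'_j)=\int_0^1P\{(i,j):a_i<s\text{ or }a'_j<s\}\,\frac{ds}s .
\]
The mass of this union is at least the larger of the masses of its two parts, which are fixed by the marginals. For the comonotone coupling of the sorted lists the two parts are nested, so equality holds for every $s$. That coupling therefore minimizes the cost.

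Let $\Pi_{\rm old}$ and $\Pi_{\rm new}$ be the minimal costs for the lists of active sizes before and after a merge. Initially the minimal cost is $\Pi(\p,\q)$, and at the end it is $0$. Take the sorted coupling before the merge, with the host first in its list and the guests first in theirs. The guests lie entirely inside the host, and their cells cost $\sum_j\eta(\delta_j)$. Deleting these cells leaves a coupling of the new lists.

The cost per unit mass changes only on the remaining mass $\kappa$ of the host. There the partner has some size $a\leq b$, and the cost rises from $-\log a$ to $-\log(\kappa\wedge a)$, that is, by at most $\log(b/\kappa)$. Hence
\[
\sum_{j=1}^k\eta(\delta_j)-\kappa\log\frac b\kappa\leq\Pi_{\rm old}-\Pi_{\rm new}.
\]
Sum over the merges, and use $\sum T=1$.
\end{proof}

For a block $B$, let $R(B)$ be the total budget of the merges that built it. Let $J$ be an interval whose length is the size of $B$.
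\begin{itemize}
\item If $B$ is a single atom, put $V_B=0$, and call every such $J$ {\it admissible}.
\item If $B$ is composite, with size $\kappa$ and scale $b$, put $V_B=V_{\kappa,b}$, and call $J$ {\it admissible} when $d(J)\leq(b-\kappa)/2$.
\end{itemize}
An ordering of the atoms of $B$ defines a {\it walk over $J$}. It starts at the left endpoint of $J$ if $B$ is positive, and at the right endpoint if $B$ is negative. It ends at the other endpoint, and may leave $J$ in between. The weight of the walk is the sum of the weights of its steps.

\begin{thm}\label{ind}
For every block $B$ and every admissible $J$, there is a random ordering of the atoms of $B$ whose walk over $J$ has expected weight at most
\[
R(B)+W(J)+V_B(d(J)).
\]
\end{thm}

\begin{proof}
We use induction on the number of atoms. For a single atom the weight is $W(J)$.

Let $B$ be formed from a host $B_0$ and guests $B_1,\ldots,B_k$, with $c,\delta_j,T,\kappa,b$ as in the merge. If an ordering is reversed, its walk over $-J$ consists of the reflections of the steps of the original walk over $J$. Reflection preserves $W$ and $d$. So we may assume that $J=[x,x+\kappa]$ with $x\geq-\kappa/2$.

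Apply the random placement of Section~2. The interval $\bar J$ has length $c$ and contains $0$. It is therefore admissible for $B_0$, and $V_{B_0}(0)\leq0$ by (\ref{V0}). A composite guest $B_j$ has scale $b_j\geq c$ by Lemma~\ref{scale}, so $J_j$ is admissible for it by Theorem~\ref{local}. Conditionally on the placement, order $B_0$ over $\bar J$ and each $B_j$ over $J_j$ by the induction hypothesis.

If $B$ is positive, concatenate the left guests, then the host, then the right guests, keeping the guests in their random order. The walk passes from $x$ to the left end of $\bar J$, then to the right end of $\bar J$, and then to $x+\kappa$. If $B$ is negative, list these $k+1$ blocks in the opposite order. In both cases the $k+1$ walks join into a walk over $J$. Its expected weight is at most
\[
\sum_{j=0}^kR(B_j)+\E\Big[W(\bar J)+\sum_{j=1}^kW(J_j)+\sum_{j=1}^kV_{B_j}(d(J_j))\Big].
\]
By Lemma~\ref{tile} with $J_0=J$, followed by (\ref{loc}), this is at most
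\[
\sum_{j=0}^kR(B_j)+\Big(\sum_{j=1}^k\eta(\delta_j)-\kappa\log\frac b\kappa+\frac T2\Big)+W(J)+V_{\kappa,b}(d(J)).
\]
The first two terms add up to $R(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t}]
Apply Theorem~\ref{ind} to each closed block $B$ with $J=\{0\}$. Here $W(J)=0$, and $V_B(0)<0$ by (\ref{V0}). Each of these walks goes from $0$ to $0$, so they can be concatenated into an ordering of all the atoms. For the induced relabelings, Lemmas~\ref{walk} and~\ref{budget} give
\[
\E H(Q(\sigma\p,\tau\q))<\sum_{B\text{ closed}}R(B)\leq\Pi(\p,\q)+\frac12 .
\]
This proves (\ref{main}). The limit for uniform marginals follows from (\ref{main}) and the case $m=2$ of Lemma~\ref{lower} below.
\end{proof}

As for the running time, there are at most $4n$ blocks in all, and the merges can be carried out with two priority queues. A placement takes $O(k)$ operations, and a reversal can be passed down the recursion as a flag. This gives the bound $O(n\log n)$ stated in Section~1.

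\section{Proof of Theorem~\ref{tm}}

The lower bounds come from uniform marginals, for which relabeling is of no help. Let the $i$-th marginal be uniform on $n_i$ points and padded with zeros, where $n_1\leq\cdots\leq n_m$. Write $\{\cdot\}$ for the fractional part, and put
\[
\varepsilon=1-\frac{n_1}{n_m},\qquad Z=\min_i\{n_iU\}+\min_i\big(1-\{n_iU\}\big)\leq1 .
\]
Under any relabeling, the comonotone coupling cuts $(0,1)$ at all multiples of the numbers $1/n_i$. The cell containing $U$ has length at most $Z/n_1$. Hence $H_c\geq\log n_1+\E[-\log Z]$.

On the other hand, put mass $1/n_m$ on $(j,\ldots,j)$ for each $j\leq n_1$, and couple the remaining mass $\varepsilon$ arbitrarily. This shows that $H_*\leq\log n_1+\eta(\varepsilon)+\eta(1-\varepsilon)+m\varepsilon\log n_m$. Together,
\begin{equation}\label{gap}
H_c-H_*\geq\E[-\log Z]-\eta(\varepsilon)-\eta(1-\varepsilon)-m\varepsilon\log n_m .
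\end{equation}

\begin{lemma}\label{lower}
Fix $m\geq2$. Let $n_1=N^{m-1}$, and let $n_i=N^{m-1}+N^{i-2}$ for $2\leq i\leq m$. Then
\[
\liminf_{N\to\infty}\,(H_c-H_*)\geq\frac12+\cdots+\frac1m .
\]
\end{lemma}

\begin{proof}
Since $\varepsilon\leq1/N$, the last three terms of (\ref{gap}) tend to $0$. For a fixed nonzero integer vector $(k_i)$, the sum $\sum_ik_in_i$ is a nonzero polynomial in $N$. So the corresponding Fourier coefficient of $(\{n_iU\})_{i\leq m}$ vanishes for large $N$. This vector therefore converges in law to $m$ independent uniform variables.

It follows that $Z$ converges in law to one minus their range, which has the Beta$(2,m-1)$ distribution. Under that distribution the mean of $-\log Z$ is $\sum_{i=2}^m1/i$. As $-\log Z\geq0$, Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm}]
Lemma~\ref{lower} gives the general lower bound.

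For $m=3$ take instead $(n_1,n_2,n_3)=(N,N+1,N+2)$. The pair $(\{NU\},U)$ converges in law to a pair $(A,\Theta)$ of independent uniform variables. The points $A$, $A+\Theta$, $A+2\Theta$ cut the circle ${\mathbb R}/{\mathbb Z}$ into arcs of lengths $\theta,\theta,1-2\theta$, where $\theta=\Theta\wedge(1-\Theta)$. In the limit, $Z$ is the length of the arc containing $0$. Given $\Theta$, each arc contains $0$ with probability equal to its length. So (\ref{gap}) and Fatou's lemma give
\[
\Gamma_3\geq2\int_0^{1/2}\big(2\eta(\theta)+\eta(1-2\theta)\big)\,d\theta=\frac{1+\log2}2 .
\]

For the upper bound, sort every marginal in nonincreasing order and take the comonotone coupling. For a cell $E$ of positive length $w_E$, let $s_E$ be the smallest size among the $m$ atoms containing $E$. Each cell shares its right endpoint with one of these atoms, and different cells give different atoms. Hence $\sum_Es_E$ is at most the total size of all atoms, which is $m$. By Jensen's inequality,
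\[
\sum_E\eta(w_E)-\Pi=\sum_Ew_E\log\frac{s_E}{w_E}\leq\log\sum_Es_E\leq\log m .
\]
Since $\Pi\leq H_*$, we conclude that $\Gamma_m\leq\log m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CGV} F. Cicalese, L. Gargano and U. Vaccaro, Minimum-entropy couplings and their applications, {\it IEEE Trans. Inform. Theory} {\bf 65} (2019), 3436--3451.

\bibitem{C} S. Compton, Efficient $\varepsilon$-approximate minimum-entropy couplings, arXiv:2509.19598 (2025).

\bibitem{CKQGK} S. Compton, D. Katz, B. Qi, K. Greenewald and M. Kocaoglu, Minimum-entropy coupling approximation guarantees beyond the majorization barrier, {\it Proc. AISTATS} (2023), 10445--10469; arXiv:2302.11838.

\bibitem{DB} G. Dall'Aglio and E. Bona, The minimum of the entropy of a two-dimensional distribution with given marginals, arXiv:1104.1536 (2011).

\bibitem{F} M. Fr\'echet, Sur les tableaux de corr\'elation dont les marges sont donn\'ees, {\it Ann. Univ. Lyon Sect. A} {\bf 14} (1951), 53--77.

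\bibitem{H} W. Hoeffding, Masstabinvariante Korrelationstheorie, {\it Schr. Math. Inst. Univ. Berlin} {\bf 5} (1940), 181--233.

\bibitem{KDVH} M. Kocaoglu, A. G. Dimakis, S. Vishwanath and B. Hassibi, Entropic causal inference, {\it Proc. AAAI} (2017), 1156--1162.

\bibitem{KSS} M. Kova\v{c}evi\'c, I. Stanojevi\'c and V. \v{S}enk, On the entropy of couplings, {\it Inform. and Comput.} {\bf 242} (2015), 369--382.

\bibitem{MWWC} Y.-J. Ma, F. Wang, X.-Y. Wu and K.-Y. Cai, Minimal joint entropy and order-preserving couplings, arXiv:2206.03676 (2022).

\bibitem{MWWC2} Y.-J. Ma, F. Wang, X.-Y. Wu and K.-Y. Cai, An explicit description of extreme points of the set of couplings with given marginals: with application to minimum-entropy coupling problems, arXiv:2505.12227 (2025).

\bibitem{S} C. E. Shannon, A mathematical theory of communication, {\it Bell System Tech. J.} {\bf 27} (1948), 379--423, 623--656.

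\bibitem{SY} Y. Y. Shkel and A. K. Yadav, Information spectrum converse for minimum entropy couplings and functional representations, arXiv:2305.05745 (2023).

\bibitem{W} H. Wang, The approximation complexity of minimum-entropy and concave-cost couplings, arXiv:2612.12535 (2026).

\bibitem{YS} A. K. Yadav and Y. Y. Shkel, Geometry of R\'enyi entropy on the majorization lattice, arXiv:2605.09655 (2026).

\end{thebibliography}

\end{document}
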